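# The Price of Curvature in Second-Order Submanifold Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many second-order oracle calls are needed to find an $(\epsilon,\sqrt{L\epsilon})$-second-order stationary point of a finite sum over a known submanifold of $\mathbb R^d$. The $N$ components have $L$-Lipschitz Euclidean Hessians, the initial gap is at most $\Delta$, and only oracle calls are counted. The submanifold has sectional curvature at least $-K$ and second fundamental form bounded by $\Lambda$. For $\Lambda\ge\sqrt K$, $\Delta\ge\epsilon^{3/2}/\sqrt L$ and polynomially large $d$, the worst-case complexity of randomized algorithms is

$$
\Theta\Big(N\log\log\big(4+\Lambda\sqrt{\epsilon/L}\big)+\big(1+\sqrt{K\epsilon/L}\big)^{3/2}N^{3/4}\sqrt L\,\Delta\,\epsilon^{-3/2}\Big),
$$

up to a factor $\log\log N$ in the first term and $\log d$ in the second. Both factors disappear when $N=1$. Thus negative intrinsic curvature has a polynomial cost, extrinsic curvature has an additive doubly logarithmic cost, and neither can be removed. No bound in these parameters holds for methods that see only function values and Riemannian derivatives.

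## 1 Introduction

Let $\mathcal M$ be a Riemannian submanifold of $\mathbb R^d$, and consider the problem

$$
\min_{x\in\mathcal M}F(x)=\frac1N\sum_{i=1}^Nf_i(x).\tag{1}
$$

Zhang and Davanloo Tajbakhsh (2020) proposed a variance-reduced cubic Newton method for (1), called R-SVRC. They count calls to a second-order oracle (SO), which returns the value and the *Euclidean* gradient and Hessian of one component. With geometric factors treated as constants, their bound for an $(\epsilon,\sqrt{L_H\epsilon})$-second-order stationary point is $\tilde O(N+\sqrt{L_H}\Delta N^{4/5}\epsilon^{-3/2})$. Here $L_H$ is a Lipschitz constant of the *Riemannian* Hessians.

Curvature enters this result in two ways. First, the sectional curvature is assumed to be at least $-K$, and the batch sizes grow with the value at the injectivity radius of

$$
\zeta(s)=\sqrt K s\coth(\sqrt Ks).\tag{2}
$$

Second, a compactness argument (their Lemma 3.2) derives a finite $L_H$ from the Euclidean constant $L$, and the size of $L_H$ is left open. We ask how much the geometry must cost when only $L$ is given. Two examples show what is at stake.

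**Example 1 (The Riemannian constant can be pessimistic).** On the unit sphere, $F(x)=\langle a,x\rangle$ has Riemannian Hessian $-\langle a,x\rangle I$. Hence $L_H=\|a\|$, although $L=0$ and one SO call reveals the function. More generally, adding quadratic terms to the components leaves $L$ unchanged and can make $L_H$ arbitrarily large.

**Example 2 (Curvature turns slope into a negative eigenvalue).** The metric $dx^2+e^{2x}dy^2+e^{-2x}dz^2$ has sectional curvature in $[-1,1]$. The Riemannian Hessian of a function $f(x)$ has eigenvalues $f''$, $f'$ and $-f'$. The condition $\operatorname{Hess}f\succeq-\gamma I$ therefore forces $|f'|\le\gamma$, whatever the gradient tolerance is.

### 1.1 Related Work

In Euclidean space, cubic regularization needs $O(\epsilon^{-3/2})$ iterations (Nesterov and Polyak, 2006), which is optimal (Carmon et al., 2020). For finite sums, Zhou et al. (2018) obtained the factor $N^{4/5}$. Zhou and Gu (2022) lowered it to $N^{3/4}$ for first-order stationarity, and we use their gradient estimator. Wu et al. (2026), building on Peng et al. (2026), proved that $N^{3/4}$ is optimal. The exponent $3/4$ is due to these works. Our subject is the dependence on the manifold.

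On manifolds, second-order guarantees are usually stated through smoothness constants of pullbacks or covariant derivatives (Zhang and Zhang, 2018; Boumal et al., 2019; Sun et al., 2019; Agarwal et al., 2021; Gutman and Lobo, 2026). These constants mix the objective with the geometry. Lower bounds caused by curvature are known for geodesically convex problems (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). We know of no earlier lower bound for second-order stationarity that grows with curvature.

The closest model to ours is that of Cartis et al. (2020), who minimize ambient Taylor models over a known feasible set and count only evaluations. Their optimality measure is the decrease of a Taylor model in a small feasible ball, rather than the smallest eigenvalue of the Riemannian Hessian. Our first phase is in this spirit. Our second phase combines Newton steps with the squared-distance perturbations behind the maximum principle of Omori (1967) and the variational principle of Borwein and Preiss (1987).

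The lower bounds also draw on earlier ideas. Levin et al. (2022) study parametrizations that map second-order critical points to first-order ones, and Lemma 3.3 gives a quantitative map of this kind. It uses flat tori of dimension-free normal curvature, as in Gromov (2022). Assigning the links of a chain to random components goes back to Arjevani and Shamir (2017). A doubly logarithmic lower bound in the accuracy is known for strongly convex problems (Arjevani et al., 2019).

### 1.2 Contributions

Let $\gamma$ be the Hessian tolerance, and let $\Lambda$ bound the second fundamental form. Throughout, the manifold is known and only SO calls are counted.

(i) We give an algorithm whose complexity involves neither $L_H$, nor the injectivity radius, nor bounds on gradients or Hessians. The constant $\Lambda$ enters only through $O(\log\log(4+\Lambda\gamma/L))$ passes over the data (Theorem 4.1). The algorithm solves global subproblems on $\mathcal M$, and we make no claim about its running time.

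(ii) We construct high-dimensional submanifolds with sectional curvature at least $-K$ on which the Hessian condition alone requires $\Omega(N^{3/4}\sqrt L\Delta K^{3/4}\gamma^{-3/2})$ calls (Theorem 5.1). As $K$ grows, this exceeds the optimal Euclidean complexity by an arbitrarily large factor.

(iii) For $\Delta\ge\gamma^3/L^2$, we show that the doubly logarithmic dependence on $\Lambda$ is necessary even on flat tori (Theorem 5.2).

(iv) We show that no method using only values and Riemannian derivatives, R-SVRC included, has a guarantee of the form (i) (Corollary 5.1).

Corollary 5.2 combines (i)–(iii) into the characterization stated in the abstract.

### 1.3 Preliminaries and Notation

A submanifold is smooth, connected, embedded, without boundary, and closed as a subset of $\mathbb R^d$. It is complete in the induced metric, and its Riemannian distance satisfies $\operatorname{dist}(x,y)\ge\|x-y\|$. We write $\nabla,\nabla^2$ for Euclidean derivatives and $\operatorname{grad},\operatorname{Hess}$ for Riemannian ones.

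The second fundamental form $\mathrm{II}(\xi,\xi)$ is the normal part of the acceleration of any curve in $\mathcal M$ with velocity $\xi$. We write $\|\mathrm{II}\|\le\Lambda$ if $\|\mathrm{II}(\xi,\xi)\|\le\Lambda$ for all unit tangent vectors. The Gauss equation then bounds the sectional curvature below by $-2\Lambda^2$. The vector $\operatorname{grad}f$ is the tangential part of $\nabla f$, and

$$
\operatorname{Hess}f[\xi,\xi]=\nabla^2f[\xi,\xi]+\langle\nabla f,\mathrm{II}(\xi,\xi)\rangle.\tag{3}
$$

In (2) we set $\zeta(s)=1$ if $Ks=0$. The function $\zeta$ is nondecreasing, and

$$
\max\{1,\sqrt Ks\}\le\zeta(s)\le1+\sqrt Ks.\tag{4}
$$

We identify $\mathbb C$ with $\mathbb R^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Proposed Algorithm

Algorithm 1 has two phases. The first uses variance reduction to reach a point at which little decrease is possible within distance $r$. The second refines this point by Newton steps and adds a new squared-distance penalty at each step. Every subproblem minimizes a continuous function over a compact set and needs no oracle calls. Ties are broken by a fixed measurable rule.

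**Algorithm 1.** *Input:* $x_0\in\mathcal M$, a radius $r$, and integers $J,T,b_g,b_h,\bar k$.

*Phase I.* For $t=0,\dots,J-1$:

1. If $T$ divides $t$, set $\hat x=x_t$, query and store all components at $\hat x$, and set $v_t=\nabla F(\hat x)$ and $U_t=\nabla^2F(\hat x)$.
2. Otherwise, let $h=x_t-x_{t-1}$. Draw lists $I_g,I_h$ of $b_g,b_h$ independent uniform indices, and set
$$
v_t=v_{t-1}+\nabla^2F(\hat x)h+\frac1{b_g}\sum_{i\in I_g}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})-\nabla^2f_i(\hat x)h\big),
$$
$$
U_t=\nabla^2F(\hat x)+\frac1{b_h}\sum_{i\in I_h}\big(\nabla^2f_i(x_t)-\nabla^2f_i(\hat x)\big).
$$
If $b_h>N$, compute $U_t=\nabla^2F(x_t)$ instead.
3. Let $x_{t+1}$ minimize $m_t(y)=\langle v_t,y-x_t\rangle+\frac12U_t[y-x_t,y-x_t]$ over $\{y\in\mathcal M:\|y-x_t\|\le r\}$.

*Phase II.* Choose $y_0$ uniformly from $x_0,\dots,x_{J-1}$. For $k=0,\dots,\bar k$:

4. Query all components at $y_k$, and let $q_k$ be the Euclidean second-order Taylor polynomial of $F$ at $y_k$.
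5. With $\mu_j=2^{9-j}Lr$, set $\psi_k(y)=\sum_{j=0}^k\frac{\mu_j}2\operatorname{dist}(y_j,y)^2$.
6. Let $y_{k+1}$ minimize $q_k+\psi_k$ over $\{y\in\mathcal M:\operatorname{dist}(y_0,y)\le r\}$.

*Return* $y_{\bar k+1}$.

## 3 Smoothness and Curvature on Submanifolds

The first lemma shows where extrinsic curvature enters.

**Lemma 3.1.** Suppose that $\nabla^2F$ is $L$-Lipschitz and $\|\mathrm{II}\|\le\Lambda$. Let $q$ be the second-order Taylor polynomial of $F$ at $x$. At any $y\in\mathcal M$ with $\|y-x\|\le s$,

$$
\|\operatorname{grad}(F-q)\|\le\tfrac12Ls^2,\qquad\|\operatorname{Hess}(F-q)\|_{op}\le Ls+\tfrac12\Lambda Ls^2.
$$

*Proof.* Taylor's theorem gives, at $y$,

$$
|F-q|\le\tfrac16Ls^3,\qquad\|\nabla(F-q)\|\le\tfrac12Ls^2,\qquad\|\nabla^2(F-q)\|_{op}\le Ls.\tag{5}
$$

Project the gradient and apply (3). ∎

Intrinsic curvature enters through the classical Hessian comparison. We use it in a form that remains valid at the cut locus.

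**Lemma 3.2.** Suppose that the sectional curvature is at least $-K$. Let $x,y\in\mathcal M$, let $s=\operatorname{dist}(x,y)$, and let $\xi\in T_y\mathcal M$ be a unit vector. There is a smooth function $E$ such that

$$
E(t)\ge\tfrac12\operatorname{dist}(x,\operatorname{Exp}_y(t\xi))^2,\qquad E(0)=\tfrac12s^2,\qquad|E'(0)|\le s,\qquad E''(0)\le\zeta(s).
$$

*Proof.* Let $\sigma:[0,1]\to\mathcal M$ be a minimizing geodesic from $x$ to $y$, and extend $\xi$ to a parallel field along it. Put $a=\sqrt Ks$ and $\varphi(\tau)=\sinh(a\tau)/\sinh a$, with $\varphi(\tau)=\tau$ if $a=0$. Define

$$
\sigma_t(\tau)=\operatorname{Exp}_{\sigma(\tau)}\big(t\varphi(\tau)\xi(\tau)\big),\qquad E(t)=\frac12\int_0^1\|\sigma_t'(\tau)\|^2d\tau.
$$

The curve $\sigma_t$ joins $x$ to $\operatorname{Exp}_y(t\xi)$, which gives the first two claims. The first and second variation formulas give $E'(0)=\langle\sigma'(1),\xi\rangle$ and

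$$
E''(0)\le\int_0^1(\varphi'^2+a^2\varphi^2)\,d\tau=\varphi'(1)\varphi(1)=\zeta(s).\qquad∎
$$

The next lemma is the main geometric construction. It reproduces the effect of Example 2 in every direction of a base manifold at once, with constants independent of the dimension. We attach a flat torus to each base point so that motion in any direction shrinks some direction of the torus.

**Lemma 3.3.** Let $\mathcal B\subseteq\mathbb R^n$ be a submanifold with $\|\mathrm{II}_{\mathcal B}\|\le1$. There is a submanifold $\mathcal M\subset\mathbb R^n\times\mathbb C^{2p}$, with $p\le Cn^6$, that has the following properties.

(a) It is diffeomorphic to the product of $\mathcal B$ and a torus, and its projection to $\mathbb R^n$ is $\mathcal B$.

(b) $\|\mathrm{II}_{\mathcal M}\|\le18$.

(c) Let $f\in C^2(\mathbb R^n)$, $\tilde f(x,z)=f(x)$ and $\gamma\ge0$. If $\operatorname{Hess}_{\mathcal M}\tilde f(x,z)\succeq-\gamma I$, then

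$$
\|\operatorname{grad}_{\mathcal B}f(x)\|\le15\gamma\qquad\text{and}\qquad\operatorname{Hess}_{\mathcal B}f(x)\succeq-2\gamma I.
$$

*Proof.* For $k\in\{4,6\}$ and any $n$, there is a list of at most $Cn^{k/2}$ vectors in $\{\pm1\}^n$ whose uniformly random member $w$ has unbiased, $k$-wise independent coordinates (Alon et al., 1986). Moments of degree at most $k$ then agree with those of independent signs. In particular, those of odd degree vanish, and

$$
\mathbb E\langle w,u\rangle\langle w,v\rangle=\langle u,v\rangle,\qquad\mathbb E\langle w,v\rangle^4\le3\|v\|^4,\qquad\mathbb E\langle w,v\rangle^6\le15\|v\|^6,\tag{6}
$$

where the last inequality requires $k=6$.

*Construction.* Take a 4-wise independent list $a_1,\dots,a_s\in\{\pm1\}^n$, put $m=2s$, and define

$$
\Phi(x)=s^{-1/2}\big(e^{\mathrm i\langle a_l,x\rangle}\big)_{l\le s}\in\mathbb R^m.
$$

Then $\|\Phi\|=1$, so $\Phi\perp D\Phi[v]$. By (6), $\|D\Phi[v]\|=\|v\|$ and $\|D^2\Phi[v,v]\|\le\sqrt3\|v\|^2$.

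Next take a 6-wise independent list $w_1,\dots,w_p\in\{\pm1\}^m$. For $(\theta,y)\in\mathbb R\times\mathbb R^m$, set

$$
\chi_l(\theta,y)=p^{-1/2}e^{\mathrm i(\theta+\langle w_l,y\rangle)},\qquad\rho_l(x)=1+\tfrac13\langle w_l,\Phi(x)\rangle,
$$

$$
\Psi(x,\theta,y)=\big(x,\ (\chi_l)_{l\le p},\ (\rho_l\chi_l)_{l\le p}\big),\qquad\mathcal M=\Psi(\mathcal B\times\mathbb R^{1+m}).
$$

Below, $\mathbb E$ and the norms $\|\cdot\|_2,\|\cdot\|_4,\|\cdot\|_6$ refer to a uniformly random index $l$, which we omit.

*Proof of (a).* The map $\sqrt p\,\chi$ is a homomorphism into $(S^1)^p$ that is $2\pi$-periodic in each variable. By (6), its differential is injective. Hence $\chi$ is a local diffeomorphism onto an embedded torus $\mathbb T$. The set $\mathcal M$ is the graph of a smooth map on $\mathcal B\times\mathbb T$. This proves (a), and shows that $\Psi$ is a local diffeomorphism onto $\mathcal M$.

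*Proof of (b).* Let $v\in T_x\mathcal B$ and $\xi=(\alpha,\beta)\in\mathbb R^{1+m}$. Write $\omega=\alpha+\langle w,\beta\rangle$ and $\dot\rho=\frac13\langle w,D\Phi[v]\rangle$. Then $D\Psi[v,\xi]=(v,\ \mathrm i\omega\chi,\ (\dot\rho+\mathrm i\rho\omega)\chi)$, so the induced metric is

$$
\|D\Psi[v,\xi]\|^2=\tfrac{10}9\|v\|^2+G_x(\xi),\qquad G_x(\xi)=\mathbb E(1+\rho^2)\omega^2\ge\alpha^2+\|\beta\|^2.\tag{7}
$$

Suppose that $D\Psi[v,\xi]$ is a unit vector, and let $b(t)$ be the geodesic of $\mathcal B$ with initial velocity $v$. The curve $\Psi(b(t),\theta+t\alpha,y+t\beta)$ has initial acceleration

$$
\big(\ddot b,\ -\omega^2\chi,\ (\ddot\rho+2\mathrm i\dot\rho\omega-\rho\omega^2)\chi\big).
$$

We have $\|\ddot b\|\le1$. By (6) and (7),

$$
\|\omega\|_6\le|\alpha|+15^{1/6}\|\beta\|\le2,\qquad\|\rho\|_6\le2,\qquad\|\dot\rho\|_6\le1,\qquad\|\ddot\rho\|_2\le\tfrac13(\sqrt3+1)\le1.
$$

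Hölder's inequality bounds the norm of the acceleration by $1+4+(1+4+8)=18$.

*Proof of (c).* We work in the metric (7), which is block diagonal and independent of $(\theta,y)$. By the Koszul formula, the slices $\mathcal B\times\{(\theta,y)\}$ are totally geodesic. Therefore

$$
\operatorname{Hess}_{\mathcal B}f[v,v]=\operatorname{Hess}_{\mathcal M}\tilde f[v,v]\ge-\tfrac{10}9\gamma\|v\|^2.
$$

Let $g=\operatorname{grad}_{\mathcal B}f(x)$, and assume $g\ne0$. The gradient of $\tilde f$ in the metric (7) is $(\frac9{10}g,0)$. For a constant field $\xi$ along the torus and a field $X$ on $\mathcal B$, the Koszul formula gives $\langle\nabla_\xi\xi,X\rangle=-\frac12X\,G_x(\xi)$. Since $\tilde f$ is constant on each torus,

$$
\operatorname{Hess}_{\mathcal M}\tilde f[\xi,\xi]=-\langle\nabla_\xi\xi,\operatorname{grad}\tilde f\rangle=\tfrac9{10}\,\mathbb E\big[\rho\,D\rho[g]\,\omega^2\big].
$$

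Choose $\xi=(1,-u)$, where $u=D\Phi[g]/\|g\|$ is a unit vector orthogonal to $\Phi$. Put $P=\langle w,\Phi\rangle$ and $Z=\langle w,u\rangle$. By (6) and Hölder's inequality, $\mathbb EPZ=0$, $\mathbb EPZ^3\le3$ and $\mathbb EP^2Z^2\le3$. Consequently,

$$
\operatorname{Hess}_{\mathcal M}\tilde f[\xi,\xi]=\tfrac3{10}\|g\|\,\mathbb E\big[(1+\tfrac P3)Z(1-Z)^2\big]=\tfrac3{10}\|g\|\big(-2+\tfrac13\mathbb EPZ^3\big)\le-\tfrac3{10}\|g\|,
$$

$$
G_x(\xi)=2+\mathbb E(1+\tfrac P3)^2(1-Z)^2=4+\tfrac19(1+\mathbb EP^2Z^2)\le\tfrac{40}9.
$$

The hypothesis gives $\frac3{10}\|g\|\le\frac{40}9\gamma$, and hence $\|g\|\le15\gamma$. ∎

## 4 Complexity Analysis of the Proposed Algorithm

**Definition 4.1 (Second-order stationary point).** A point $x\in\mathcal M$ is $(\epsilon,\gamma)$-second-order stationary if $\|\operatorname{grad}F(x)\|\le\epsilon$ and $\operatorname{Hess}F(x)\succeq-\gamma I$.

**Assumption 1.** Each $f_i\in C^2(\mathbb R^d)$ has an $L$-Lipschitz Hessian in operator norm, and $F(x_0)-\inf_{\mathcal M}F\le\Delta$. Here $L,\Delta>0$.

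**Assumption 2.** The sectional curvature of $\mathcal M$ is at least $-K$, and $\|\mathrm{II}\|\le\Lambda$. Here $K,\Lambda\ge0$.

**Definition 4.2 (Oracle model).** An SO call at $(i,x)\in[N]\times\mathbb R^d$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$. An algorithm knows $\mathcal M$, $x_0$ and all parameters. It may be randomized and adaptive, and may output a point it has not queried. Its *budget* is the largest number of calls it can make. It *finds* a point with a given property if its output has that property with probability at least $2/3$ on every instance satisfying Assumption 1.

Algorithm 1 queries only points of $\mathcal M$, whereas Theorems 5.1 and 5.2 allow queries anywhere. We use the parameters

$$
J=\lceil\Delta/(Lr^3)\rceil,\qquad T=\lceil N^{1/4}\rceil,\qquad b_g=T^3,\qquad b_h=\lceil8T^2\log2d\rceil,\tag{8}
$$

and the notation

$$
N_d=N^{3/4}+\min\{N,\sqrt N\log2d\},\qquad\operatorname{gap}(x)=F(x)-\min_{y\in\mathcal M,\ \|y-x\|\le r}F(y).
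$$

The first two lemmas analyze Phase I and use no curvature bound.

**Lemma 4.1.** Under Assumption 1 and (8), for every $t$,

$$
\mathbb E\|v_t-\nabla F(x_t)\|\le Lr^2,\qquad\mathbb E\|U_t-\nabla^2F(x_t)\|_{op}\le Lr.
$$

*Proof.* Both errors vanish when $T$ divides $t$. Otherwise, the segment from $x_{t-1}$ to $x_t$ lies within distance $Tr$ of $\hat x$. Each sampled term in $v_t$ equals

$$
\int_0^1\big(\nabla^2f_i(x_{t-1}+\tau h)-\nabla^2f_i(\hat x)\big)h\,d\tau,
$$

so its norm is at most $LTr^2$. Within an epoch, $v_t-\nabla F(x_t)$ is a martingale with fewer than $T$ increments. Thus its second moment is at most $T(LTr^2)^2/b_g=L^2r^4$.

For independent, centered, symmetric $d\times d$ matrices with $\|X_j\|_{op}\le B$ and $\|\sum_j\mathbb EX_j^2\|_{op}\le V$, the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives

$$
\mathbb E\Big\|\sum_jX_j\Big\|_{op}\le\sqrt{2V\log2d}+\tfrac13B\log2d.
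$$

Conditionally on the past, apply it to the centered Hessian samples with $B=2LTr$ and $V=b_h(LTr)^2$. The expected error is at most $LTr\big(\frac1{2T}+\frac1{12T^2}\big)\le Lr$. If $b_h>N$, the error is zero. ∎

**Lemma 4.2.** Under Assumption 1 and (8), Phase I makes $O(N+N_d\Delta/(Lr^3))$ calls, and $\operatorname{gap}(y_0)\le15Lr^3$ with probability at least $2/3$.

*Proof.* For $\|y-x_t\|\le r$, inequality (5) gives $|F(y)-F(x_t)-m_t(y)|\le e_t$, where

$$
e_t=r\|v_t-\nabla F(x_t)\|+\tfrac12r^2\|U_t-\nabla^2F(x_t)\|_{op}+\tfrac16Lr^3.
$$

By Lemma 4.1, $\mathbb Ee_t\le\frac53Lr^3$. Comparing $x_{t+1}$ with a point that attains $\operatorname{gap}(x_t)$ yields

$$
F(x_{t+1})\le F(x_t)-\operatorname{gap}(x_t)+2e_t.
$$

Summing over $t$ gives $\mathbb E\operatorname{gap}(y_0)\le\Delta/J+\frac{10}3Lr^3\le5Lr^3$. Markov's inequality proves the probability bound.

The number of calls is at most $N+J(N/T+2b_g+\min\{N,b_h\})=O(N+JN_d)$. Finally, $J\le1+\Delta/(Lr^3)$ and $N_d\le2N$. ∎

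The steps of Phase II shrink doubly exponentially, without any convexity or nondegeneracy assumption.

**Lemma 4.3.** Suppose that Assumption 1 holds and $\operatorname{gap}(y_0)\le15Lr^3$. Then $s_k=\operatorname{dist}(y_k,y_{k+1})$ satisfies

$$
s_k\le r\,2^{-k-1}\,2^{-2^k}.
$$

In particular, any two iterates of Phase II are within Riemannian distance $r/2$.

*Proof.* By the optimality of $y_1$ and (5),

$$
\tfrac12\mu_0s_0^2\le q_0(y_0)-q_0(y_1)\le\operatorname{gap}(y_0)+\tfrac16Lr^3\le16Lr^3.
$$

Hence $s_0\le r/4$, as claimed.

Let $k\ge1$. The points $y_{k+1}$ and $y_k$ are minimizers over the same set, so

$$
q_k(y_{k+1})+\psi_{k-1}(y_{k+1})+\tfrac12\mu_ks_k^2\le q_k(y_k)+\psi_{k-1}(y_k),
$$

$$
q_{k-1}(y_k)+\psi_{k-1}(y_k)\le q_{k-1}(y_{k+1})+\psi_{k-1}(y_{k+1}).
$$

Adding these inequalities cancels the old penalties. With $D=q_k-q_{k-1}$, we obtain $\frac12\mu_ks_k^2\le D(y_k)-D(y_{k+1})$. The function $D$ is quadratic, and (5) gives $\|\nabla D(y_k)\|\le\frac12Ls_{k-1}^2$ and $\|\nabla^2D\|_{op}\le Ls_{k-1}$. Therefore

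$$
\mu_ks_k^2\le Ls_{k-1}^2s_k+Ls_{k-1}s_k^2.
$$

By induction, $Ls_{k-1}\le\mu_k/2$, and thus $s_k\le2Ls_{k-1}^2/\mu_k\le r\,2^{-k-8}2^{-2^k}$. The last claim follows from $\sum_ks_k\le r/2$. ∎

**Theorem 4.1.** Suppose that Assumptions 1 and 2 hold, and let $\epsilon,\gamma>0$. Run Algorithm 1 with (8) and

$$
r=2^{-12}\min\Big\{\sqrt{\frac\epsilon L},\ \frac\gamma L,\ \sqrt{\frac{\gamma}{L\sqrt K}}\Big\},\qquad\bar k=\lceil\ell\rceil,\qquad\ell=\log_2\log_2\Big(4+\frac{\Lambda\gamma}L\Big),
$$

omitting the third entry of the minimum if $K=0$. The algorithm finds an $(\epsilon,\gamma)$-second-order stationary point with budget

$$
O\left(N\ell+N_d\,\Delta\Big(\frac{\sqrt L}{\epsilon^{3/2}}+\frac{L^2}{\gamma^3}+\frac{\sqrt L\,K^{3/4}}{\gamma^{3/2}}\Big)\right).
$$

*Proof.* Phase II makes $(\bar k+1)N$ calls, so the budget follows from Lemma 4.2. By the same lemma, it suffices to prove stationarity when $\operatorname{gap}(y_0)\le15Lr^3$.

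Put $y=y_{\bar k+1}$ and $q=q_{\bar k}$. By Lemma 4.3, $y$ is interior to the ball in Step 6. Fix a unit vector $\xi\in T_y\mathcal M$, and let $E_j$ be given by Lemma 3.2 for the pair $y_j,y$. The smooth function

$$
t\mapsto q(\operatorname{Exp}_y(t\xi))+\sum_{j=0}^{\bar k}\mu_jE_j(t)
$$

lies above $(q+\psi_{\bar k})(\operatorname{Exp}_y(t\xi))$ and agrees with it at $0$. It therefore has a local minimum at $0$. Since $\sum_j\mu_j\le1024Lr$ and $\operatorname{dist}(y_j,y)\le r/2$,

$$
|\langle\operatorname{grad}q(y),\xi\rangle|\le512Lr^2,\qquad\operatorname{Hess}q(y)[\xi,\xi]\ge-1024Lr\,\zeta(r).
$$

Lemmas 3.1 and 4.3 now give $\|\operatorname{grad}F(y)\|\le513Lr^2\le\epsilon$ and

$$
-\lambda_{\min}(\operatorname{Hess}F(y))\le1025Lr\,\zeta(r)+\Lambda Lr^22^{-2^{\bar k}}.
$$

By (4), the first term is at most $1025(2^{-12}+2^{-24})\gamma<\gamma/2$. The second is at most $2^{-24}\gamma$, because $r\le2^{-12}\gamma/L$ and $2^{2^{\bar k}}\ge\Lambda\gamma/L$. ∎

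**Remark 1.** Particular manifolds can be easier than the worst case. Geodesics of a Stiefel manifold satisfy $\ddot X=-X\dot X^\top\dot X$. For a point $Y$ of the manifold, the second derivative of $\frac12\|X-Y\|^2$ along a geodesic is thus $\operatorname{tr}(Y^\top X\dot X^\top\dot X)\le\|\dot X\|^2$. On products of Stiefel manifolds and unit spheres, Phase II can therefore use the Euclidean distance, for which Lemma 3.2 holds with $\zeta=1$. The bound of Theorem 4.1 then holds with $K=0$ and $\Lambda=1$.

## 5 Lower Bounds

### 5.1 Intrinsic Curvature

We use the following Euclidean result. Its first assertion is the second-order case of Theorems 3.2 and 3.4 of Wu et al. (2026). Its second assertion records the form of their hard instances, given in their equation (12) and Section 5.4.

**Lemma 5.1 (Wu et al., 2026).** Let $N\ge1$ and $L,\Delta,\eta>0$, and put $W_\eta=\sqrt L\Delta\eta^{-3/2}$. There is a dimension $n\le C(1+W_\eta)\log(2+N+NW_\eta)$ such that, for $\mathcal M=\mathbb R^n$ and $x_0=0$, finding a point with $\|\nabla F\|\le\eta$ requires budget at least $c(N+N^{3/4}W_\eta)$.

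If $W_\eta\ge CN^{1/4}$, this holds already on a finite family of instances. Each has the form $F(x)=\frac\lambda2\|x\|^2+b(x)$, with $\lambda>0$ and with $\nabla b$ and $\nabla^2b$ bounded.

The next lemma allows us to replace $\mathbb R^n$ by a compact base.

**Lemma 5.2.** For $R\ge2$, the ellipsoid

$$
\mathcal B_R=\{(x,t)\in\mathbb R^n\times\mathbb R:\ \|x\|^2/R^2+t^2/R=1\}
$$

satisfies $\|\mathrm{II}\|\le1$. Let $\gamma>0$, and let $F$ have the form in Lemma 5.1, regarded as a function of $(x,t)$. For all sufficiently large $R$, every point of $\mathcal B_R$ with $\|\operatorname{grad}F\|\le15\gamma$ and $\operatorname{Hess}F\succeq-2\gamma I$ satisfies $\|\nabla F(x)\|\le30\gamma$.

*Proof.* Put $\Gamma=\frac12(\|x\|^2/R^2+t^2/R)$. On $\mathcal B_R$ we have $\|\nabla\Gamma\|\ge1/R=\|\nabla^2\Gamma\|_{op}$, so $\|\mathrm{II}\|\le1$.

Let $(\nu_x,\nu_t)=\nabla\Gamma/\|\nabla\Gamma\|$ and $g=\nabla F(x)$. Then

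$$
\|\operatorname{grad}F\|^2=\|g\|^2-\langle g,\nu_x\rangle^2\ge\nu_t^2\|g\|^2.
$$

This proves the claim when $|\nu_t|\ge1/2$.

Suppose that $|\nu_t|<1/2$. Then $|t|/R<\|x\|/R^2\le1/R$. It follows that $|t|<1$, $\|x\|\ge R/2$ and $\|\nabla\Gamma\|\le\sqrt2/R$. Let $A$ bound $\|\nabla b\|$ and $\|\nabla^2b\|_{op}$. For large $R$, we have $\langle g,\nu_x\rangle\ge\frac12(\lambda R/2-A)>0$. The unit tangent vector $\xi=(-\nu_tx/\|x\|,\|\nu_x\|)$ satisfies $\nabla^2\Gamma[\xi,\xi]\ge3/(4R)$. By (3),

$$
\operatorname{Hess}F[\xi,\xi]=\nabla^2F[\xi,\xi]-\langle g,\nu_x\rangle\frac{\nabla^2\Gamma[\xi,\xi]}{\|\nabla\Gamma\|}\le\lambda+A-\tfrac14(\lambda R/2-A).
$$

For large $R$ this is less than $-2\gamma$, so this case cannot occur. ∎

**Theorem 5.1.** Let $N\ge1$ and $L,\Delta,K,\gamma>0$, and put $W=\sqrt L\Delta K^{3/4}\gamma^{-3/2}$. There are a dimension $d$, polynomially bounded in $N$ and $W$, a submanifold $\mathcal M\subset\mathbb R^d$ satisfying Assumption 2 with $\Lambda=\sqrt K$, and a point $x_0\in\mathcal M$, for which finding a point with $\operatorname{Hess}F\succeq-\gamma I$ requires budget at least

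$$
c\,(N+N^{3/4}W).
$$

If $W\ge CN^{1/4}$, then $\mathcal M$ can be chosen compact.

*Proof.* Dividing all lengths by $s$ replaces $(L,\gamma,K,\Lambda)$ by $(s^3L,s^2\gamma,s^2K,s\Lambda)$ and leaves $W$ unchanged. We may therefore assume that $K=26^2$.

Take $n$ from Lemma 5.1 with $\eta=30\gamma$, so that $W_\eta$ is a constant multiple of $W$. Apply Lemma 3.3 to $\mathcal B=\mathbb R^n$. The resulting $\mathcal M$ has $\|\mathrm{II}\|\le18\le\sqrt K$ and sectional curvature at least $-2\cdot18^2\ge-K$. Let $x_0$ be a point of $\mathcal M$ above the origin.

Given a Euclidean instance $(f_i)$, set $\tilde f_i(x,z)=f_i(x)$. These functions satisfy Assumption 1 with the same $L$ and $\Delta$. One call to $f_i$ answers any call to $\tilde f_i$, on or off the manifold. By Lemma 3.3(c), any output $(x,z)$ with $\operatorname{Hess}\tilde F\succeq-\gamma I$ has $\|\nabla F(x)\|\le\eta$. Thus an algorithm on $\mathcal M$ solves the Euclidean problem with the same budget, and Lemma 5.1 gives the bound.

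If $W\ge CN^{1/4}$, choose $R$ so that Lemma 5.2 applies to every member of the finite family in Lemma 5.1. Apply Lemma 3.3 to $\mathcal B_R$ instead, and start above $(0,\sqrt R)$. The manifold is now compact, and it is still independent of the instance. Lemmas 3.3(c) and 5.2 again give $\|\nabla F(x)\|\le\eta$. ∎

### 5.2 Extrinsic Curvature

We next show that a flat manifold can be hard because of its embedding alone. The construction uses circles of rapidly decreasing radii. The correct position on the circles of one size reveals the slope on those of the next size.

**Theorem 5.2.** Let $N,k\ge1$ be integers, let $L,\gamma>0$, and let $\Delta\ge\gamma^3/L^2$. There is a flat torus $\mathcal M$, a product of $O(k\log(2Nk))$ round circles, with

$$
\|\mathrm{II}\|\le(L/\gamma)\,(2N)^{C4^k},
$$

on which finding a point with $\operatorname{Hess}F\succeq-\gamma I$ requires budget greater than $Nk/16$, for any starting point.

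*Proof.* By rescaling lengths and function values, we may assume that $L=\gamma=1$ and $\Delta\ge1$.

*Construction.* Let $m=\lceil4\log(8Nk^2)\rceil$ and $\lambda=C_0Nkm^4$, where $C_0$ is a large absolute integer. Put $r_0=1$ and $r_j=r_{j-1}^2/\lambda$, and define

$$
\mathcal M=\{z\in\mathbb C^{k\times m}:\ |z_{jl}|=r_j\text{ for all }j\in[k],\ l\in[m]\}.
$$

This torus is flat. Since $\lambda\le(2N)^{Ck}$, it satisfies $\|\mathrm{II}\|\le1/r_k=\lambda^{2^k-1}\le(2N)^{C4^k}$.

Fix a smooth function $\varphi:\mathbb C\to[0,1]$ that equals $1$ on $\{e^{\mathrm i\theta}:|\theta|\le2\pi/3\}$ and has compact support in $\{u\ne0:|\arg u|<3\pi/4\}$. Fix also a smooth, compactly supported $\tau:\mathbb R\to\mathbb R$ with $\tau(s)=s$ on $[-1,1]$.

Draw phases $\sigma_{jl}\in\{\pm1,\pm\mathrm i\}$ and indices $i_j\in[N]$ independently and uniformly. Set $\beta_0=1$, and for $j\in[k]$ define

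$$
\beta_j(z)=\prod_{l=1}^m\varphi\Big(\frac{\bar\sigma_{jl}z_{jl}}{r_j}\Big),\qquad h_j(z)=-4r_jr_{j-1}\,\beta_{j-1}(z)\sum_{l=1}^m\tau\Big(\frac{\operatorname{Re}(\bar\sigma_{jl}z_{jl})}{r_{j-1}}\Big).
$$

Let $f_i=N\sum_{j:\,i_j=i}h_j$, so that $F=\sum_jh_j$.

*Assumption 1 holds.* Every argument in $h_j$ is scaled by $1/r_{j-1}$. The product rule and $|\varphi|\le1$ therefore give, on the whole ambient space,

$$
\|\nabla^3h_j\|_{op}\le Cm^4r_j/r_{j-1}^2=Cm^4/\lambda.
$$

Hence $\|\nabla^3f_i\|_{op}\le1$ if $C_0$ is large. On $\mathcal M$, write $z_{jl}=r_j\sigma_{jl}e^{\mathrm i\theta_{jl}}$. Then

$$
h_j=-4r_j^2\beta_{j-1}\sum_l\cos\theta_{jl}.\tag{9}
$$

Thus $|F|\le4km/\lambda^2\le1/2$ on $\mathcal M$, and the initial gap is at most $1$.

*Every solution has $\beta_k=1$.* The circle with index $(j,l)$ is a geodesic with arc length $r_j\theta_{jl}$. Only $h_j$ and, if $j<k$, $h_{j+1}$ vary along it. By (9), the second derivative of $F$ along this geodesic is

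$$
4\beta_{j-1}\cos\theta_{jl}+e,\qquad|e|\le Cm(r_{j+1}/r_j)^2\le Cm/\lambda^2\le1.
$$

Suppose that $\operatorname{Hess}F(z)\succeq-I$ and $\beta_{j-1}(z)=1$. Then $\cos\theta_{jl}\ge-1/2$ for all $l$, so $\beta_j(z)=1$. Induction gives $\beta_k(z)=1$.

*A simulated oracle.* By averaging, it suffices to show that a deterministic algorithm with budget $Q\le Nk/16$ succeeds on the random instance with probability at most $1/2$. Run it against the following oracle, which discloses the levels $j=1,\dots,k$ in order.

At a query $(i,z)$, let $j^*$ be the first undisclosed level, if there is one. If $i=i_{j^*}$, the oracle discloses that level, including its phases. It then returns the value, gradient and Hessian at $z$ of $N\sum h_j$, summed over the disclosed levels with $i_j=i$.

Call a query point or the output *lucky* if it lies in $\operatorname{supp}\beta_j$ for some level $j$ that is undisclosed when the point is chosen. Given the simulated history, the phases of undisclosed levels are independent and uniform. For any $u\in\mathbb C$, at most three of its four rotations lie in $\operatorname{supp}\varphi$. The probability that some point is lucky is therefore at most

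$$
(Q+1)k(3/4)^m\le2Nk^2(3/4)^m\le1/4.
$$

At a query that is not lucky, every $h_j$ with $j>j^*$ vanishes near $z$. The term $h_{j^*}$ is either disclosed or absent from $f_i$. So the simulated answer is the true answer. If no point is lucky, the two runs coincide. Since a solution has $\beta_k=1$, success then requires that all $k$ levels have been disclosed.

*Disclosure is slow.* Let $A_j$ be the event that level $j$ is disclosed within $N/8$ queries after becoming the first undisclosed level. At that moment $i_j$ is uniform, and the simulated answers do not depend on it until it is queried. Hence $\mathbb P(A_j)\le1/8$.

If all levels are disclosed within $Nk/16$ queries, at least $k/2$ of the events $A_j$ occur. By Markov's inequality, this has probability at most $1/4$. The total success probability is at most $1/2$. ∎

Algorithm 1 uses the normal components of the Euclidean derivatives to build its models. R-SVRC keeps only the Riemannian gradient and Hessian. This loss of information matters.

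**Corollary 5.1.** For every $Q$, there are a compact submanifold satisfying Assumption 2 with $K=1$ and $\Lambda=2$, and a finite family of linear functions satisfying Assumption 1 with $N=\Delta=1$, with the following property. No algorithm that sees only $F$, $\operatorname{grad}F$ and $\operatorname{Hess}F$ at $Q$ points of the submanifold outputs a point with $\operatorname{Hess}F\succeq-\frac12I$ with probability at least $2/3$ on every member of the family.

*Proof.* Take the torus $\mathcal M$ and the finite family of Theorem 5.2, with $N=L=\gamma=1$ and $k\ge16Q$. Let $\mathcal M_0$ be a product of $km$ unit circles. Each $1/r_j$ is an integer, so $u_{jl}\mapsto r_ju_{jl}^{1/r_j}$ defines a local isometry $\mathcal M_0\to\mathcal M$. Let $g_1,\dots,g_A$ be the pullbacks of the family, and put

$$
\mathcal M_\delta=\{(u,\delta g_1(u),\dots,\delta g_A(u)):u\in\mathcal M_0\}.
$$

Each $g_a$ is the restriction of a linear function to $\mathcal M_\delta$. As $\delta\to0$, the embedding converges smoothly to that of $\mathcal M_0$. For small $\delta>0$, the stated curvature bounds therefore hold. Moreover, for every $a$ and at every point, $\operatorname{Hess}g_a\succeq-\frac12I$ on $\mathcal M_\delta$ implies $\operatorname{Hess}g_a\succeq-I$ on $\mathcal M_0$.

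The metric of $\mathcal M_\delta$ is known, so one SO call on $\mathcal M$ answers any Riemannian query on $\mathcal M_\delta$. The claim follows from the proof of Theorem 5.2. ∎

These linear functions have large Euclidean gradients, which Assumption 1 permits. A single SO call identifies any of them.

### 5.3 The Worst-Case Complexity

**Corollary 5.2.** Let $\gamma=\sqrt{L\epsilon}$, $\Lambda\ge\sqrt K$ and $\Delta\ge\epsilon^{3/2}/\sqrt L$. Put

$$
\ell=\log_2\log_2\big(4+\Lambda\sqrt{\epsilon/L}\big),\qquad W=\zeta\big(\sqrt{\epsilon/L}\big)^{3/2}\sqrt L\,\Delta\,\epsilon^{-3/2}.
$$

Let $\mathcal Q$ be the least budget for finding an $(\epsilon,\gamma)$-second-order stationary point, in the worst case over starting points and submanifolds of $\mathbb R^d$ satisfying Assumption 2. If $d$ exceeds a fixed polynomial in $N$, $W$ and $\ell$, then

$$
c\Big(\frac{N\ell}{\log_2\log_2(4N)}+N^{3/4}W\Big)\le\mathcal Q\le C\,(N\ell+N_dW).
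$$

Here $N_d\le N^{3/4}(1+\log2d)$, and $N_d=O(N^{3/4})$ if $\log d\le N^{1/4}$. For $N=1$, we have $\mathcal Q=\Theta(\ell+W)$.

*Proof.* By (4), $W$ is within a constant factor of

$$
\sqrt L\,\Delta\max\{\epsilon^{-3/2},\ K^{3/4}\gamma^{-3/2}\}.
$$

Since $L^2\gamma^{-3}=\sqrt L\epsilon^{-3/2}$, the upper bound follows from Theorem 4.1.

The lower bounds persist when unused ambient coordinates are added. Lemma 5.1 with $\eta=\epsilon$, together with Theorem 5.1 if $K>0$, gives $\mathcal Q\ge c(N+N^{3/4}W)$.

Let $C_1$ be a large absolute constant. If $\ell\le C_1\log_2\log_2(4N)$, the term $cN$ completes the proof. Otherwise, $k=\lceil\ell/4\rceil$ satisfies

$$
C4^k\log_2(2N)\le2^\ell-1\le\log_2(\Lambda\gamma/L).
$$

Theorem 5.2 then gives $\mathcal Q\ge N\ell/64$. ∎

**Remark 2.** The lower bounds are consistent with the analysis of R-SVRC, in which $L_H$ absorbs curvature. They show that, in terms of the Euclidean constant, the function $\zeta$ of that analysis cannot be eliminated. Its correct argument is the step length $\sqrt{\epsilon/L}$, and its correct exponent is $3/2$. The factor is bounded when $K\le L/\epsilon$ and grows like $(K\epsilon/L)^{3/4}$ beyond that threshold.

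## 6 Conclusions

For finite sums with Lipschitz Euclidean Hessians on a known high-dimensional submanifold, we determined the worst-case cost of both kinds of curvature, under the conditions and up to the logarithmic factors of Corollary 5.2. Negative sectional curvature multiplies the leading term of the optimal Euclidean complexity by $\zeta(\sqrt{\epsilon/L})^{3/2}$. Beyond this, the embedding adds a doubly logarithmic number of passes over the data. It remains open whether the same number of oracle calls can be achieved with subproblems that are solvable in polynomial time.
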